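# Trembles almost surely destabilize mixed equilibria in regular games of strict strategic complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games with strict strategic complementarities that are finite, or that satisfy a uniform Lipschitz condition. Suppose that myopic players hold beliefs close to empirical frequencies and tremble infinitely often, with small nonincreasing probabilities that may vanish. Then, from any initial beliefs, learning has probability zero of converging to a given equilibrium in which two or more players mix. For monotone learning rules we determine, up to a constant factor, how close beliefs must be to empirical frequencies. We do the same for arbitrary rules when the tremble probability is constant.

*JEL classification:* C72; C73

*Keywords:* Mixed equilibrium; Learning in games; Strategic complementarities; Fictitious play; Trembles

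## 1. Introduction

Take a few firms that sell differentiated products and reset their prices every week, each best responding to a forecast built from its rivals' past prices. Under standard assumptions, prices are strategic complements [22]. The pricing game may have equilibria in which the firms randomize. Could the forecasts settle on one of them?

Echenique and Edlin [5] give a reason for doubt. They prove that, in a game of strict strategic complements, an equilibrium in which at least two players mix is unstable: arbitrarily near it there are initial beliefs from which myopic, weakly monotone learning stays away. Their theorem chooses the initial beliefs. From other initial beliefs, even an open set of them, fictitious play can converge to the equilibrium.

We replace the chosen perturbation by chance, and obtain a conclusion that holds *from all initial beliefs, with probability one*. Let each player tremble in period $t$ with a small, nonincreasing probability $p_t$, and suppose that $P_t=\sum_{\tau<t}p_\tau$ diverges. Let beliefs be within $e_t/t$ of empirical frequencies. Theorem 1 says that beliefs almost surely leave a fixed neighborhood of the equilibrium infinitely often, in either of two cases:

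- the learning rule is monotone, and $e_t$ is at most a small multiple of $\sqrt{P_t\log\log P_t}$;
- the learning rule is arbitrary, and $e_t$ is at most a small multiple of $\log t/\log(1/p_t)$.

The game must be *regular*. This covers all finite games of strict strategic complements, with no genericity assumption, and their smooth counterparts on compact subsets of Euclidean space with positive cross partials. Trembles must produce strictly ordered actions with positive probability.

Already in finite two-player games, the first rate cannot be improved by more than a constant factor, nor can the second when $p_t$ is constant (Theorem 3). For monotone rules in finite games with totally ordered actions, we also show that the players' own randomization can take the place of trembles, if it is their intended behavior that is required to converge (Theorem 2).

Earlier work on the instability of mixed equilibria includes Crawford [3], Benaïm and Hirsch [2], Ellison and Fudenberg [6], and Hofbauer and Hopkins [12]. The closest almost-sure result is due to Benaïm and Faure [1], who build on Hofbauer and Sandholm [13]. They show that smooth fictitious play in finite strictly supermodular games approaches the perturbed equilibria that are not linearly unstable. Their conclusion is global and ours is local, but theirs concerns one learning rule, with smoothed choices and noise of fixed size. General theorems on the avoidance of unstable points [17,19] work in finite dimensions, and rely on an unstable linearization or on a drift that points outward. We allow exact best responses, vanishing noise, degenerate equilibria and infinite strategy spaces. For exact best responses in continuous time, see Krishna and Sjöström [15] on cyclic convergence, and Swenson, Murray and Kar [20] on potential games.

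An example of a kind found in Fudenberg and Kreps [9] shows what is at stake. Two players choose $A$ or $B$, and each earns 1 if they match and 0 otherwise. They use fictitious play, with initial weights $(1,3/2)$ and $(3/2,1)$ on the opponent's two actions. Play alternates between $(B,A)$ and $(A,B)$ forever, and beliefs converge to the mixed equilibrium. The same happens for all nearby weights, although the equilibrium is unstable in the sense of [5].

If $p_0<1$ and $\sum p_t<\infty$, then with positive probability nobody trembles and the cycle survives. If $p_t=1/(t+2)$, Theorem 1 says that convergence has probability zero. In this example one mistake can end the cycle. In a larger game a mistake need have no immediate effect, and the difficulty is to show that mistakes are eventually amplified.

Sections 2 and 3 set out definitions and the learning model. Section 4 explains and states the main result. Section 5 treats deliberate randomization, and Section 6 examines the assumptions on beliefs. Section 7 proves Theorems 1 and 2.

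## 2. Preliminaries

### 2.1. Lattices and metrics

We use the standard lattice-theoretic terms of Topkis [21]. A metric $d$ on a complete lattice $X$ is ***additive*** if $d(a,a'')=d(a,a')+d(a',a'')$ whenever $a\le a'\le a''$. In that case $\varphi(a)=d(\inf X,a)$ is 1-Lipschitz, and
$$d(a,a')=\varphi(a')-\varphi(a)\quad\text{for }a\le a'.$$

The $\ell^1$ metric on a compact sublattice of Euclidean space is additive. Every finite lattice also has an additive metric: join each pair $a<a'$ by an edge of length $\#\{x:x\le a'\}-\#\{x:x\le a\}$, and take shortest paths. Products carry the product order and the sum of the metrics.

### 2.2. Probability measures and stochastic dominance

Let $X$ be a compact metric space with a closed order, and $\mathscr P(X)$ its set of Borel probability measures. We write $\nu\le_{\rm st}\nu'$ if every bounded, measurable, nondecreasing function has a weakly larger integral under $\nu'$. The distance
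$$\|\nu-\nu'\|=\sup\Big\{\int f\,d\nu-\int f\,d\nu' : f\text{ is 1-Lipschitz}\Big\}$$
metrizes the weak topology. Taking marginals does not increase it. A measure is ***properly mixed*** if it is not a point mass.

### 2.3. Complementarities, strategies and beliefs

There are $n\ge2$ players. Player $i$ has a strategy space $S_i$, with at least two points, and a payoff $u_i$ on $S=\times_iS_i$. As in [5], the game is a ***game of strict strategic complementarities*** (GSSC) if each $S_i$ is a complete lattice, and each $u_i$ is bounded, is supermodular and upper semicontinuous in $s_i$, and has strictly increasing differences in $(s_i,s_{-i})$.

**Definition 1.** A GSSC is ***regular*** if:

1. each $S_i$ has an additive metric $d_i$ under which $S_i$ is compact and its order is closed, and payoffs are continuous;
2. there are constants $0<c\le C$ such that, for all $i$ and all $a<a'$ in $S_i$, the ***marginal payoff***
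$$l(x)=\frac{u_i(a',x)-u_i(a,x)}{d_i(a,a')},\qquad x\in S_{-i},$$
is $C$-Lipschitz, satisfies $|l|\le C$, and satisfies $l(y)-l(x)\ge c\,d(x,y)$ whenever $x\le y$.

We scale the metrics so that $S$ has diameter at most one.

Every finite GSSC is regular. So is a GSSC on compact sublattices of Euclidean spaces, if payoffs are $C^2$ on a box containing $S$ and every cross partial of $u_i$ between an own and a rival's coordinate is positive on that box. Regularity also permits infinite dimensions. For instance, let $S_i$ be the nondecreasing functions from $[0,1]$ to itself, up to equality almost everywhere, with the $L^1$ metric, and let $u_i=\sum_{j\ne i}\int s_i\int s_j-\int s_i^2$.

Belief space is $\Psi=\times_i\mathscr P(S_{-i})$. The beliefs corresponding to a mixed profile $\sigma$ are $\psi\sigma=(\sigma_{-1},\dots,\sigma_{-n})$. The set of best responses of $i$ to $\nu\in\mathscr P(S_{-i})$ is $\beta_i(\nu)$.

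## 3. Learning model

The game is played in periods $t=0,1,\dots$. The history before period $t$ is $h^t=(s^0,\dots,s^{t-1})$. Histories of equal length are ordered period by period.

Following [5], a ***system of behavior and beliefs*** gives each player a belief $\mu_i(h^t)\in\mathscr P(S_{-i})$ and an intended action $b_i^t=\xi_i(\omega_i^t,h^t)$. The private signals $\omega_i^t$ are independent across players and i.i.d. over time, and all maps are measurable. The system is ***myopic*** if $\xi_i(\omega_i,h)\in\beta_i(\mu_i(h))$ for all $i$, $\omega_i$ and $h$.

We add trembles. Let $\zeta_i^t$ equal 1 with probability $p_t$, and 0 otherwise. If $\zeta_i^t=0$, then $s_i^t=b_i^t$. If $\zeta_i^t=1$, then $s_i^t$ is drawn from a fixed distribution $\rho_i$. Signals, indicators and draws are all independent. Throughout, we assume that:

- $p_t$ is nonincreasing;
- two independent draws from $\rho_i$ are strictly ordered with positive probability.

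The second condition holds, for example, if $S_i$ is finite and $\rho_i$ has full support, or if $S_i$ is a box and $\rho_i$ has a density. Write $P_t=\sum_{\tau<t}p_\tau$.

Let $\hat\sigma_i^t$ and $\hat\sigma_{-i}^t$ be the empirical distributions of $s_i$ and $s_{-i}$ in $h^t$.

**Definition 2.** Beliefs have ***error*** $(e_t)$, where $e_t\ge1$, if $\|\mu_i(h^t)-\hat\sigma_{-i}^t\|\le e_t/t$ for all $i$, all $t\ge1$ and all $h^t$.

One can think of $e_t$ as the number of observations by which a belief may depart from the data. We restrict $e_t$ only for large $t$, so early beliefs are arbitrary.

**Definition 3.** A system is ***monotone*** if, for every $i$ and all histories $h\le\bar h$ of equal length,

1. $\mu_i(h)\le_{\rm st}\mu_i(\bar h)$, and
2. if $\mu_i(h)=\mu_i(\bar h)$, then $\xi_i(\omega_i,h)\le\xi_i(\omega_i,\bar h)$ for all $\omega_i$.

The first condition is the stronger of the two notions of monotone beliefs discussed in [5]; see also [14]. The second holds whenever ties are broken using only the date, the signal and the current belief.

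## 4. Almost-sure instability of mixed equilibria

### 4.1. Intuition for the result

Think of two players with two actions each. Compare two histories, where the upper one contains $G$ more high actions by each player. After the upper history, the cumulative payoff advantage of the high action is larger by an amount of order $G$. This advantage changes by a bounded amount per period. So, on the upper path, a player chooses high whenever she does so on the lower path, and also for about $G$ periods before and after.

Suppose that frequencies on the lower path stay near a mixed equilibrium. Divide the periods from $t$ to $2t$ into $Q$ windows. Both actions must be used in every window, so every window adds an amount of order $G$ to the gap. The gap is thus multiplied by a factor of order $Q$ while time doubles, and a small neighborhood lets us take $Q$ large. This continues until the gap is a fixed fraction of $t$, and then the two paths cannot both be near the equilibrium.

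Hence the histories from which play is likely to stay near the equilibrium form a thin layer, with thickness of order $e_t$. Trembles make the history fluctuate by more than that.

Several ingredients are borrowed. That unstable sets cannot attract ordered pairs of orbits is a theme of monotone dynamics [11], and Echenique and Edlin's proof rests on best responses overshooting an upward perturbation. The reduction to histories from which convergence is nearly certain comes from the theory of urns [10,18]. Our bound on the probability of a thin layer is a Sperner-type argument in the manner of Erdős [7]. The new step is the multiplication of the gap by comparing actions taken at different dates (Lemma 4).

### 4.2. Main result

**Theorem 1.** *Let $\Gamma$ be a regular GSSC, and fix the tremble distributions $\rho_i$. There is $\eta>0$ with the following property. For every Nash equilibrium $\sigma$ in which at least two players' strategies are properly mixed, there are a neighborhood $W$ of $\psi\sigma$ and a number $\delta>0$, depending only on $\Gamma$ and $\sigma$, such that the following holds.*

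*Suppose that $\lim p_t\le\delta$ and $P_t\to\infty$. Take any myopic system whose beliefs have error $(e_t)$, and suppose that either*

*(a) the system is monotone and $e_t\le\eta\sqrt{P_t\log\log P_t}$ for all large $t$, or*

*(b) $e_t\le\eta\log t/\log(1/p_t)$ for all large $t$.*

*Then, with probability one, $\mu(h^t)\notin W$ for infinitely many $t$.*

**Proof.** See Section 7.

**Remarks.**

1. Theorem 1 holds from every initial belief, and one neighborhood $W$ serves for all the rules it covers. In [5], both the initial belief and the neighborhood are selected.
2. Theorem 1 does not formally contain the theorem of [5]. It needs regularity, trembles and a bound on belief errors, and it does not exclude that beliefs revisit $W$. Noise is indispensable by the example in Section 1. So is some responsiveness to data, since beliefs frozen at $\psi\sigma$ are both monotone and weakly monotone.
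3. The equilibrium need not be isolated or have finite support. In case (b), neither beliefs nor tie-breaking need be monotone.

When trembles vanish, all these equilibria are excluded at once, even if there is a continuum of them.

**Corollary 1.** *Let $\Gamma$ be a regular GSSC. Suppose that $p_t\to0$, $P_t\to\infty$, and a myopic system satisfies (a) or (b). With probability one, if beliefs converge, their limit is $\psi\sigma$ for a Nash equilibrium $\sigma$ in which at most one player mixes. If best responses to pure profiles are unique, this equilibrium is pure.*

## 5. Deliberate randomization

Fudenberg and Kreps [9] also study a more demanding notion of learning, under which intended behavior converges to the equilibrium. They show that every equilibrium can be sustained in this sense by players who believe in it until the evidence against it is strong. The next result identifies how much evidence monotone learners must be willing to ignore. It needs no trembles.

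Let $\pi_i(h)$ be the distribution of $\xi_i(\omega_i,h)$.

**Theorem 2.** *Let $\Gamma$ be a finite GSSC with totally ordered strategy spaces, and let $p_t=0$ for all $t$. Let $\sigma$ be a Nash equilibrium in which at least two players' strategies are properly mixed. There is $\eta>0$ such that, under any myopic monotone system with $e_t\le\eta\sqrt{t\log\log t}$ for all large $t$, the probability that $\pi_i(h^t)\to\sigma_i$ for all $i$ is zero.*

**Proof.** See Section 7.

## 6. Justifying the assumptions on beliefs

We check the assumptions in two standard models, and then show that the error bounds are of the right order.

(1) *Fictitious play.* Here $\mu_i(h^t)=(w\nu_i+t\hat\sigma_{-i}^t)/(w+t)$, for a prior $\nu_i$ and a weight $w>0$. These beliefs increase with the history and have error $\max\{1,w\}$. So, if ties are broken as in Definition 3, condition (a) holds however slowly $P_t$ diverges.

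(2) *Bayesian learning.* Let the game be finite. Suppose that $i$ regards her opponents' profiles as i.i.d. draws from an unknown $\theta\in\mathscr P(S_{-i})$.

**Proposition 1.** *If each player's prior on $\theta$ has a Lipschitz density that is bounded away from zero, then beliefs have bounded error.*

**Proof.** Under the uniform prior, the posterior is Dirichlet. Uniformly over histories, its mean is within $O(1/t)$ of $\hat\sigma_{-i}^t$, and each coordinate has variance at most $1/t$. With prior density $f$, the posterior mean of $\theta_x$ differs from the Dirichlet mean by $\operatorname{Cov}(\theta_x,f(\theta))/\mathbb E f(\theta)$, computed under the Dirichlet posterior. Since $f$ is Lipschitz, $\operatorname{Var}f(\theta)=O(1/t)$. The Cauchy–Schwarz inequality gives the result. □

These beliefs satisfy (b) whenever $\log(1/p_t)=o(\log t)$. No ordering of the possible opponents, as assumed in [5, Theorem 3], is needed.

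(3) *Sharpness.* The following construction is a quantitative, monotone version of Fudenberg and Kreps's idea.

**Theorem 3.** *Let $\Gamma$ be a finite two-player GSSC with totally ordered strategy spaces, and $\sigma$ a completely mixed equilibrium. Let $\alpha=\min_{i,a}\sigma_i(a)$, and suppose that $p_0<\alpha$. In each of the cases below there is $K$ such that, for every $\varepsilon>0$, there are a constant $K_\varepsilon$ and a myopic system with the stated properties under which beliefs equal $\psi\sigma$ in all periods with probability at least $1-\varepsilon$.*

*(a) The system is monotone, and $e_t=K_\varepsilon+K\sqrt{P_t\log\log(P_t+3)}$.*

*(b) If $p_t$ is constant: $e_t=K_\varepsilon+K\log t$.*

*(c) If $p_t=0$ and signals are uniform on $[0,1]$: the system is monotone, $e_t=K_\varepsilon+K\sqrt{t\log\log(t+3)}$, and each player $i$ uses $\sigma_i$ whenever she believes $\sigma_{-i}$.*

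**Proof.** Let $\hat F^t$ and $F$ be the distribution functions of $\hat\sigma_{-i}^t$ and $\sigma_{-i}$. Player $i$ initially believes $\sigma_{-i}$. For $t\ge1$, her belief has distribution function
$$\operatorname{median}\{\hat F^t-e_t/t,\ F,\ \hat F^t+e_t/t\}.$$
This function is nondecreasing and lies between $\hat F^t$ and $F$, so it is a distribution function. The belief increases with the history. Summation by parts shows that it has error $(e_t)$.

When her belief equals $\sigma_{-i}$, all actions are optimal, and she uses a *default* action specified below. Otherwise she uses her largest best response.

Consider the auxiliary process in which defaults are always intended. For a fixed player $i$, put
$$x_a(t)=\#\{\tau<t:s_i^\tau=a\}-t\sigma_i(a),$$
so that $\sum_ax_a(t)=0$. It suffices to show that, almost surely, $\sum_a|x_a(t)|$ is bounded by a finite random constant plus a nonrandom multiple of the stated rate. We can then choose $K$ and $K_\varepsilon$ so that, with probability at least $1-\varepsilon$, $\sum_a|x_a(t)|\le e_t$ for both players and all $t\ge1$. On that event the actual process equals the auxiliary one, and beliefs equal $\psi\sigma$.

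We use Kolmogorov's law of the iterated logarithm. A sum of independent, centered, uniformly bounded variables with total variance $V_t\to\infty$ satisfies $\limsup|\cdot|/\sqrt{2V_t\log\log V_t}=1$ almost surely. If $V_t$ is bounded, the sum converges almost surely.

(a) Define a deterministic schedule recursively: the default at $t$ minimizes $\mathbb Ex_a(t)$. An action with $\mathbb Ex_a(t)>0$ is not scheduled, so it is played with probability less than $\alpha$, and its expected excess falls. Thus $\mathbb Ex_a(t)\le1$, and so $|\mathbb Ex_a(t)|\le\#S_i$. The increments of $x_a-\mathbb Ex_a$ are independent, with variances at most $p_t$, which gives the bound. Tie-breaking depends only on the date and the belief, so the system is monotone.

(b) Let the default minimize the realized $x_a(t)$. An action with positive excess is played only by trembling. Going back to the last date at which $x_a\le0$, we obtain
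$$x_a(t)\le1+\max_{r\le t}\sum_{r\le\tau<t}(\zeta_i^\tau-\alpha).$$
Choose $\lambda>0$ with $\mathbb Ee^{\lambda(\zeta_i^\tau-\alpha)}\le1$. By (F3) below, applied backward from $t$, the maximum exceeds $(2/\lambda)\log t$ with probability at most $t^{-2}$. Now apply the Borel–Cantelli lemma and $\sum_ax_a=0$.

(c) Let the default be a draw from $\sigma_i$ made with the signal, and apply the law of the iterated logarithm. □

For small constant tremble probabilities, monotonicity thus raises the critical error from order $\log t$ to order $\sqrt{t\log\log t}$.

## 7. Proofs

We use four standard facts. For the first three see [4], and for the last see [8, Section VII.6].

- **(F1)** For a filtration $(\mathscr F_t)$ and $A\in\mathscr F_\infty$, $\Pr(A\mid\mathscr F_t)\to1_A$ almost surely.
- **(F2)** If $A_k\in\mathscr G_k$ for a filtration $(\mathscr G_k)$, and $\sum_k\Pr(A_k\mid\mathscr G_{k-1})=\infty$ almost surely, then almost surely infinitely many $A_k$ occur.
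- **(F3)** A nonnegative supermartingale started at 1 ever reaches $y$ with probability at most $1/y$.
- **(F4)** Let $B_m$ be a sum of $m$ independent fair signs, and $\Phi$ the standard normal distribution function. If $x\to\infty$ and $x^3/\sqrt m\to0$, then $\Pr(B_m\ge x\sqrt m)\sim1-\Phi(x)$.

By (F4), if $m=m_k$ is at least a positive constant times $2^k$, then
$$\Pr\big(B_m\ge\tfrac12\sqrt{m\log k}\big)\ge k^{-1/4}\quad\text{for all large }k.\tag{1}$$

Throughout, $\Gamma$ is a regular GSSC and the system is myopic. The first lemma is the monotone selection argument of Milgrom and Shannon [16].

**Lemma 1.** *Let $b\in\beta_i(\nu)$ and $\bar b\in\beta_i(\bar\nu)$. Suppose that, for every marginal payoff $l$ of player $i$, $\int l\,d\nu\ge0$ implies $\int l\,d\bar\nu>0$. Then $b\le\bar b$.*

**Proof.** Otherwise $b\wedge\bar b<b$. Under $\nu$, the action $b$ is at least as good as $b\wedge\bar b$, so under $\bar\nu$ it is strictly better. By supermodularity, $b\vee\bar b$ is then strictly better than $\bar b$ under $\bar\nu$, a contradiction. □

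**Lemma 2.** *In a monotone system, $h\le\bar h$ implies $\xi_i(\omega_i,h)\le\xi_i(\omega_i,\bar h)$.*

**Proof.** Put $\nu=\mu_i(h)$ and $\bar\nu=\mu_i(\bar h)$. If $\nu=\bar\nu$, use Definition 3. If not, there is a 1-Lipschitz $f$ with $\int f\,d(\bar\nu-\nu)>0$. For every marginal payoff $l$, the function $l-cf$ is nondecreasing. Hence $\int l\,d(\bar\nu-\nu)\ge c\int f\,d(\bar\nu-\nu)>0$, and Lemma 1 applies. □

**Lemma 3.** *Let $A$ be a set of $q\times m$ arrays of signs, and $y>0$. Suppose that $A$ contains no pair $x\le\bar x$ differing in at least $y$ entries of every row. Then a uniformly random array lies outside $A$ with probability at least $\Pr(B_m\ge y)^q$.*

**Proof.** Fix possible row sums $j_1,\dots,j_q\ge y$. Choose $x$ uniformly among arrays with row sums $-j_1,\dots,-j_q$. In each row $r$, change $j_r$ uniformly chosen minus signs to plus signs. By symmetry, the resulting array $\bar x$ is uniform among arrays with row sums $j_1,\dots,j_q$.

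At least one of $x$ and $\bar x$ lies outside $A$. The two sets of arrays have equal size, so the part of their union outside $A$ has probability at least $\prod_r\Pr(B_m=j_r)$. These unions are disjoint for different $(j_1,\dots,j_q)$. Summing gives the claim. □

Now fix properly mixed strategies for two players, labeled 1 and 2, and denote them by $\sigma_1,\sigma_2$. Define
$$\gamma=\frac12\min_{i=1,2}\ \min_{a\in S_i}\int d_i(x,a)\,d\sigma_i(x),\qquad L=\frac{8C}{c},\qquad Q=\Big\lceil\frac{64L}{\gamma}\Big\rceil,\qquad\delta=\frac{\gamma}{32Q}.$$
By compactness, $0<\gamma\le1$. Also $L\ge8$ and $\delta<1/4$.

Let $D_T$ be the event that $\|\hat\sigma_i^t-\sigma_i\|\le\delta$ for $i=1,2$ and all $t\ge T$. Call a history of length $T$ ***secure*** if $D_T$ has probability greater than $3/4$ when play continues from it. The ***gap*** between two histories of length $t$ is
$$G_t=\min_{i=1,2}\sum_{\tau<t}d_i(s_i^\tau,\bar s_i^\tau).$$

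The next lemma does not assume monotonicity.

**Lemma 4.** *Suppose that $\lim p_t\le\delta$. There is $T_0$ such that the following holds for all $T\ge T_0$ and $E\ge1$. If $e_t\le Et/T$ for all $t\ge T$, then two histories $h\le\bar h$ of length $T$ with gap at least $LE$ cannot both be secure.*

**Proof.** Suppose that both are secure. Continue play from $h$ and $\bar h$ with the same signals, tremble indicators and tremble draws. Bars refer to the continuation of $\bar h$. Put $X_i^t=d_i(b_i^t,\bar b_i^t)\in[0,1]$.

*Step 1: controlling the trembles.* Consider the inequalities
$$\sum_{T\le\tau<t}\zeta_i^\tau\le2\delta t,\qquad\sum_{T\le\tau<t}(1-\zeta_i^\tau)X_i^\tau\ge\frac12\sum_{T\le\tau<t}X_i^\tau-3,\tag{2}$$
for $i=1,2$ and all $t\ge T$.

By the strong law of large numbers, the first family holds with probability at least $3/4$ once $T$ is large. This does not involve $h$ or $\bar h$. Choose $T_0\ge Q$ large enough for this, and so that $p_t\le1/4$ for $t\ge T_0$.

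The past and the period-$\tau$ signals determine $X_i^\tau$, and are independent of $\zeta_i^\tau$. Conditionally on them,
$$\mathbb E\exp\big(X_i^\tau(\zeta_i^\tau-\tfrac12)\big)\le e^{-X_i^\tau/2}(1+2p_\tau X_i^\tau)\le1.$$
By (F3), the second family fails with probability at most $2e^{-3}<1/4$.

So (2) holds with probability at least $1/2$. Both continuations satisfy $D_T$ with probability greater than $1/2$. Fix an outcome at which all these events occur. The rest of the argument is deterministic.

Put $T_k=2^kT$, and let $(I_k)$ be the statement
$$h^{T_k}\le\bar h^{T_k}\quad\text{and}\quad G_{T_k}\ge4^kLE.$$
Statement $(I_0)$ is the hypothesis. Assume $(I_k)$.

*Step 2: comparing different dates.* Let $t,r\in[T_k,T_{k+1})$ with $|t-r|\le2\cdot4^kE$, and suppose that $h^t\le\bar h^t$. Take any player $j$ and any marginal payoff $l$ of $j$. At least one of players 1 and 2 is an opponent of $j$, so
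$$\sum_{\tau<t}l(\bar s_{-j}^\tau)\ge\sum_{\tau<t}l(s_{-j}^\tau)+cG_t\ge\sum_{\tau<r}l(s_{-j}^\tau)+cG_t-C|t-r|.$$
Since $l$ is $C$-Lipschitz, Definition 2 gives
$$t\int l\,d\mu_j(\bar h^t)\ge r\int l\,d\mu_j(h^r)+cG_t-C\big(|t-r|+e_t+e_r\big).$$
Here $cG_t\ge8C\,4^kE$. Since $e_t,e_r\le2^{k+1}E$, the subtracted term is at most $6C\,4^kE$. Lemma 1 therefore gives $b_j^r\le\bar b_j^t$.

Take $r=t$. As the trembles are common, induction on $t$ shows that the paths remain ordered up to $T_{k+1}$. Thus $b_j^r\le\bar b_j^t$ for all pairs $t,r$ as above.

For such a pair, both $\bar b_j^t$ and $\bar b_j^r$ lie above both $b_j^t$ and $b_j^r$. Write $\varphi_j=d_j(\inf S_j,\cdot)$. The triangle inequality through $\bar b_j^t$ gives
$$d_j(b_j^t,b_j^r)\le2\varphi_j(\bar b_j^t)-\varphi_j(b_j^t)-\varphi_j(b_j^r),$$
and the same holds with $\bar b_j^r$ in place of $\bar b_j^t$. Averaging the two inequalities,
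$$d_j(b_j^t,b_j^r)\le X_j^t+X_j^r\qquad\text{if }t,r\in[T_k,T_{k+1})\text{ and }|t-r|\le2\cdot4^kE.\tag{3}$$

*Step 3: each window adds to the gap.* Let
$$w=\lfloor T_k/Q\rfloor,\qquad g=\min\{\lfloor4^kE\rfloor,\ w\}.$$
Inside $[T_k,T_{k+1})$, choose $Q$ disjoint intervals, the windows, each of length $g\lfloor w/g\rfloor$. This length is at least $w/2\ge T_k/(4Q)$.

Fix a window $J=[t_1,t_2)$ and a player $i\in\{1,2\}$. For any $a\in S_i$, apply $D_T$ at dates $t_1$ and $t_2$ to the 1-Lipschitz function $d_i(\cdot,a)$. This gives
$$\sum_{t\in J}d_i(s_i^t,a)\ge2\gamma|J|-\delta(t_1+t_2)\ge2\gamma|J|-4\delta T_k.$$
By (2), $s_i^t\ne b_i^t$ in at most $4\delta T_k$ periods of $J$. Since $8\delta T_k=\gamma T_k/(4Q)\le\gamma|J|$,
$$\sum_{t\in J}d_i(b_i^t,a)\ge\gamma|J|\qquad\text{for every }a\in S_i.\tag{4}$$

Let $Y=\sum_{t\in J}X_i^t$. Divide $J$ into consecutive blocks of length $g$, and let $r_v$ be a date in block $v$ at which $X_i^t$ is smallest. Then $\sum_vX_i^{r_v}\le Y/g$.

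Inequality (3) applies to dates in the same block or in adjacent blocks. Chaining it along $r_1,r_2,\dots$ shows that every $b_i^{r_v}$ is within $2Y/g$ of $b_i^{r_1}$. For $t$ in block $v$, it also gives $d_i(b_i^t,b_i^{r_v})\le2X_i^t$. Using (4) with $a=b_i^{r_1}$,
$$\gamma|J|\le2Y+\frac{2Y|J|}{g}\le\frac{4Y|J|}{g}.$$
So $Y\ge\gamma g/4$.

For $t\ge T$ we have $d_i(s_i^t,\bar s_i^t)=(1-\zeta_i^t)X_i^t$. Sum over the $Q$ windows and use (2). The initial gap, which is at least $LE\ge8$, absorbs the constant 3. We obtain
$$G_{T_{k+1}}\ge Q\gamma g/8.\tag{5}$$

*Step 4: the contradiction.* The paths are ordered up to $T_{k+1}$, and both satisfy $D_T$. Therefore
$$G_{T_{k+1}}\le\sum_{\tau<T_{k+1}}\big(\varphi_1(\bar s_1^\tau)-\varphi_1(s_1^\tau)\big)\le2\delta T_{k+1}=4\delta T_k.$$
If $g=w$, then (5) gives $G_{T_{k+1}}\ge\gamma T_k/16>4\delta T_k$, which is impossible. So $g=\lfloor4^kE\rfloor<w$, and (5) gives
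$$G_{T_{k+1}}\ge Q\gamma\,4^kE/16\ge4^{k+1}LE.$$
This proves $(I_{k+1})$. By induction, $\lfloor4^kE\rfloor<2^kT$ for every $k$, which is absurd. □

**Proof of Theorem 1.** Label two of the mixing players 1 and 2, and take $\delta$ as above. Let
$$W=\{\nu\in\Psi:\|\nu_i-\sigma_{-i}\|<\delta/2\text{ for all }i\}.$$
In both cases $e_t/t\to0$. So, if beliefs eventually stay in $W$, some $D_T$ occurs. We show that $\Pr(\bigcup_TD_T)=0$.

Let $\mathscr F_t$ be generated by all randomness in periods before $t$. For $t\ge T$, we have $\Pr(D_t\mid\mathscr F_t)\ge\Pr(D_T\mid\mathscr F_t)$. By (F1), almost surely on $D_T$, the history $h^t$ is secure for all large $t$. It therefore suffices to prove that, almost surely, $h^t$ is insecure infinitely often.

Choose $\kappa\in(0,1)$ such that, for every $i$, two independent draws from $\rho_i$ are comparable and at distance at least $\kappa$ with probability at least $\kappa$. Generate each tremble by making two such draws and selecting one with a fair coin. This does not change its distribution. Call the tremble *useful* if the draws are comparable and at least $\kappa$ apart, and in that case let the outcome $+1$ select the larger draw. The coins are independent of which trembles are useful.

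Put $\theta=n+\log(4/\kappa^2)/\log4$, and
$$\eta=\min\Big\{\frac{\kappa^{3/2}}{8L},\ \frac{\kappa}{8\theta L}\Big\}.$$
This number does not depend on $\sigma$.

*Case (a).* Let $t_k$ be the first date with $P_{t_k}\ge2^k$. Fix a large $k$, and put $T=t_k$ and $E=\eta\sqrt{P_T\log\log P_T}$.

Since $p_t$ is nonincreasing, $P_t/P_T\le t/T$ for $t\ge T$. Also, $(\log\log x)/x$ is decreasing for large $x$. Hence $e_t\le EP_t/P_T\le Et/T$ for $t\ge T$, and Lemma 4 applies.

The expected number of useful trembles by a given player in $[t_{k-1},t_k)$ is at least $\kappa(2^{k-1}-1)$. Put $m=\lceil\kappa2^{k-3}\rceil$. By Chebyshev's inequality, with probability at least $1/2$, players 1 and 2 each have at least $m$ useful trembles in this interval. This event is independent of $\mathscr F_{t_{k-1}}$.

On this event, condition on all randomness before $T$ except the coins of the first $m$ useful trembles of each of the two players in the interval. These coins form a uniformly random $2\times m$ array. By Lemma 2 and induction on the date, $h^T$ is a nondecreasing function of the array.

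Let $y=\frac12\sqrt{m\log k}$. Two ordered arrays that differ in at least $y$ entries of each row produce ordered histories with gap at least $\kappa y$. Since $P_T\le2^{k+1}\le16m/\kappa$ and $\log\log P_T\le\log k$,
$$LE\le4L\eta\sqrt{m\log k/\kappa}\le\kappa y.$$
By Lemma 4, the arrays that produce secure histories satisfy the hypothesis of Lemma 3 with $q=2$. By (1),
$$\Pr(h^{t_k}\text{ is insecure}\mid\mathscr F_{t_{k-1}})\ge\tfrac12k^{-1/2}.$$
The series diverges, and (F2) completes this case.

*Case (b).* Fix a large $k$, and put $T=k^2$ and $E=\eta\log T/\log(1/p_T)$. Then $E\ge e_T\ge1$. For $t\ge T$, we have $e_t\le E\log t/\log T\le Et/T$, so Lemma 4 applies.

Put $m=\lceil LE/\kappa\rceil\le2LE/\kappa$. Since $m=O(\log k)$, the last $m$ periods before $T$ lie in $[(k-1)^2,k^2)$. Consider the event that all $n$ players tremble in all these periods, and that the trembles of players 1 and 2 there are useful. It is independent of $\mathscr F_{(k-1)^2}$ and has probability at least $(\kappa^2p_T^n)^m$.

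On this event, condition on all randomness before $T$ except the $2m$ coins of those useful trembles. Setting all these coins to $-1$, or all to $+1$, gives two histories that differ only in those $2m$ actions. They are ordered and have gap at least $\kappa m\ge LE$, so one of them is insecure. Each has conditional probability $4^{-m}$. Since $p_T\le1/4$,
$$\Pr(h^{k^2}\text{ is insecure}\mid\mathscr F_{(k-1)^2})\ge\Big(\frac{\kappa^2p_T^n}{4}\Big)^m\ge p_T^{\theta m}\ge T^{-2\theta L\eta/\kappa}\ge k^{-1/2}.$$
Again (F2) completes the proof. □

**Proof of Corollary 1.** The proof that $\Pr(\bigcup_TD_T)=0$ used only that $\sigma_1$ and $\sigma_2$ are properly mixed. For each two players, the pairs of properly mixed strategies form a separable metric space. It is therefore covered by countably many of the corresponding open $\delta$-balls. So, almost surely, there are no two players whose empirical distributions both converge to properly mixed limits.

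Suppose that beliefs converge. Then every $\hat\sigma_i^t$ converges to some $\sigma_i$, and almost surely at most one of these limits is properly mixed. A joint distribution with at most one properly mixed marginal is a product, so the limit of beliefs is $\psi\sigma$.

Almost surely, trembles occupy a vanishing fraction of periods. Since $\beta_i$ has a closed graph, $\sigma_i$ is then concentrated on $\beta_i(\sigma_{-i})$. Thus $\sigma$ is a Nash equilibrium. A lone mixing player faces a pure profile, which gives the last assertion. □

**Proof of Theorem 2.** By Lemma 2, $\pi_i(h)$ is nondecreasing in $h$ under stochastic dominance. Without changing the distribution of play, let $s_i^t$ be the $U_i^t$-quantile of $\pi_i(h^t)$, where the $U_i^t$ are independent and uniform on $(0,1)$. This action is nondecreasing in both $U_i^t$ and $h^t$.

Let players 1 and 2 mix. Choose $a<a'$ in the support of $\sigma_1$, and $v<v'$ in the support of $\sigma_2$. Fix $0<\alpha<\min\{\sigma_1(a),\sigma_1(a')\}$ and
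$$0<\eta<\frac{c\,d_1(a,a')\sqrt\alpha}{8C}.$$
Call a history $h$ *mixing* if $\pi_1(h)$ gives probability greater than $\alpha$ to each of $a,a'$, and $\pi_2(h)$ gives positive probability to each of $v,v'$. If behavior converges to $\sigma$, then $h^t$ is mixing for all large $t$.

Fix a large $k$, and put $T=2^k$ and $m=\lceil\alpha T/4\rceil$. Call a period *useful* if $U_1^t<\alpha$ or $U_1^t>1-\alpha$. In a useful period, write $U_1^t=\alpha V^t$ or $U_1^t=1-\alpha V^t$, according as a fair coin shows $-1$ or $+1$, with $V^t$ uniform and independent of the coin. At a mixing history, the outcome $-1$ gives $s_1^t\le a$, and the outcome $+1$ gives $s_1^t\ge a'$.

With probability at least $1/2$, independently of the past, $[T/2,T)$ contains at least $m$ useful periods. On this event, condition on everything except the coins of the first $m$ of them. Let $A$ be the set of coin vectors for which $h^t$ is mixing at every $t\in[T/2,T]$.

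Suppose that $x\le\bar x$ lie in $A$ and differ in $j$ entries. The resulting histories are ordered. For player 2's marginal payoff $l$ between $v$ and $v'$,
$$\sum_{\tau<T}l(\bar s_{-2}^\tau)-\sum_{\tau<T}l(s_{-2}^\tau)\ge cj\,d_1(a,a').$$
At date $T$, player 2 is indifferent between $v$ and $v'$ after both histories. By Definition 2, each of the two sums is then at most $Ce_T$ in absolute value. Since
$$e_T\le\eta\sqrt{T\log k}\le2\eta\sqrt{m\log k/\alpha},$$
our choice of $\eta$ gives $j<\frac12\sqrt{m\log k}$.

Apply Lemma 3 with $q=1$, and then (1). Conditionally on all randomness before $T/2$, some $h^t$ with $t\in[T/2,T]$ fails to be mixing with probability at least $\frac12k^{-1/4}$. By (F2), almost surely this happens for infinitely many $k$. So behavior converges to $\sigma$ with probability zero. □
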